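\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Vl}{\underline V}
\newcommand{\Vu}{\overline V}
\newcommand{\F}{\mathcal F}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\title{A Sharp Threshold for the Diversity Restriction in Stand-alone DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The optimal power flow (OPF) problem of stand-alone direct current (DC) microgrids has an exact convex relaxation. Its solution supplies a command to every microgrid, whether that microgrid uses power, voltage or droop control. This paper asks when the physical network will hold this solution. We consider arbitrary topologies with positive constant-power loads, a common voltage band $[\Vl,\Vu]$ with $\Vl>\Vu/2$, ideal inner control loops, and capacitors that meet a standard sizing rule. Grid strength is measured by a generalized short-circuit ratio $\kappa$. We prove that its critical value is exactly
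$\kappa^*=2\Vl(\Vu-\Vl)/(\Vl^2+(\Vu-\Vl)^2)$.
This is $0.208$ for a $\pm5\%$ band, whereas the usual argument needs $\kappa>1$. If $\kappa\ge\kappa^*$, every feasible operating point is locally exponentially stable, so a convex program finds the cheapest stable one. No smaller constant works, and below $\kappa^*$ the problem becomes intractable in the worst case. For every rational band and every $\kappa_0<\kappa^*$, consider systems with $\kappa>\kappa_0$ in which two microgrids use power control and all others use voltage control. Deciding whether a stable feasible point exists is complete for the existential theory of the reals, and the least cost of stable operation is NP-hard to approximate within any polynomial factor.
\end{abstract}

\begin{IEEEkeywords}
DC microgrid, optimal power flow, diversity restriction, short-circuit ratio, voltage stability, computational complexity.
\end{IEEEkeywords}

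\section{Introduction}

\IEEEPARstart{I}{n} a cluster of DC microgrids, each owner selects a local control mode. Some microgrids regulate their voltage, some their power, and some follow a droop curve. A coordinator can send set-points but usually cannot change these modes. Wang, Liu, Chen, Low and Mei \cite{Wang} called this the diversity restriction and proposed a way around it. The OPF problem has an exact second order cone relaxation \cite{Gan,Li}, whose solution does not depend on the modes. Their distributed algorithm computes this solution and gives each microgrid the kind of command it accepts. The convergence theorem in \cite{Wang} concerns the commands. That the network follows them was shown by simulation on six microgrids. Whether it does so in general decides whether the restriction has been removed.

The equilibria of a DC network with given commands are well understood. Sufficient conditions for their existence are given in \cite{Bolognani,Simpson}. In \cite{Matveev,Jeeninga}, the voltage stable equilibrium is identified with the high-voltage solution. These results do not say that an OPF optimum is that solution. Indeed, the upper voltage limit may exclude the high-voltage solution and admit another one.

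A second line of work certifies stability over a range of operating points. Belk \emph{et al.} \cite{Belk} bound the negative incremental conductance of each load by its worst value and require the network to dominate it. In terms of the ratio $\kappa$ defined below, this argument needs $\kappa>1$. It is adequate when voltage sources supply all loads, because the voltage limits then bind first. In a cluster of microgrids, power controlled generators may supply most loads from nearby, and feasible systems can have arbitrarily small $\kappa$.

A third line adds stability constraints to OPF. Liu \emph{et al.} \cite{Liu} do so for DC networks through an inner approximation of the stable set, and \cite{Geng} treats inverter-based AC systems. AC power flow feasibility is NP-hard even without stability constraints \cite{Bienstock}. For DC networks whose OPF is convex, we know of no earlier result on whether stability destroys tractability.

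In this paper, we find the exact grid strength at which the approach of \cite{Wang} is guaranteed to work, and show that the same number is a threshold in computational complexity. We assume positive constant-power loads, a common band with $\Vl>\Vu/2$, ideal inner loops, and the capacitor rule of \cite{Belk}. The results are as follows.
\begin{itemize}
\item If $\kappa\ge\kappa^*$, every feasible point is stable and is the only equilibrium of its commands in the band. Under converging commands, every trajectory that asymptotically respects the lower voltage limit converges to it. The topology and the modes enter only through $\kappa$, and generation capacities do not enter at all.
\item For $\kappa$ arbitrarily close to $\kappa^*$ from below, there are three-microgrid systems whose unique OPF optimum is unstable.
\item In the same range, finding a stable feasible point is $\exists\mathbb R$-hard and minimizing cost over such points is NP-hard to approximate, although the relaxation of OPF is still exact. Two power controlled microgrids suffice for this, and one does not.
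\end{itemize}
The threshold is sharp over the class of all systems. An individual system with $\kappa<\kappa^*$ may well have a stable optimum.

Sections II and III set up the model and the problem. Section IV states the main theorems. Section V derives design rules, Section VI gives numbers, and Section VII concludes. The longer proofs are in the appendices.

\section{Network Model}

The system is a connected graph $(\mathcal N,\mathcal E)$ with $n\ge2$ microgrids, also called buses. Line $i\sim k$ has conductance $g_{ik}=1/r_{ik}>0$, and $Y$ is the Laplacian matrix of these conductances. Microgrid $i$ has voltage $V_i$, generation $p_i^g$ and constant load $p_i^d$. In steady state,
\begin{equation}\label{pf}
p_i^g-p_i^d=V_i(YV)_i=V_i\sum\nolimits_{k\sim i}g_{ik}(V_i-V_k).
\end{equation}
A vector $V$ is \emph{feasible} if, with $p^g$ given by \eqref{pf},
\begin{equation}\label{lim}
0\le p_i^g\le\overline p_i^g,\qquad \Vl\le V_i\le\Vu,\qquad i\in\mathcal N .
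\end{equation}
Put $\beta=\Vl/\Vu$ and $\delta=1-\beta$.
\begin{itemize}
\item[\textbf{A1}:] $1/2<\beta<1$, and $p_i^d>0$ for all $i$.
\end{itemize}

The command of a voltage controlled microgrid is $V_i$ itself. Let $\F$ be the set of the other microgrids. For $i\in\F$, the command is a number $c_i$, and
\begin{equation}\label{mode}
p_i^g=c_i-\sigma_iV_i^2/2 .
\end{equation}
Power control has $\sigma_i=0$. The droop law $V_i^2-v_i^*=-k_i(p_i^g-\hat p_i)$ of \cite{Wang} has $\sigma_i=2/k_i$. The inner loops are ideal, that is, these laws hold at every instant. The network dynamics are
\begin{subequations}\label{dyn}
\begin{align}
C_i\dot V_i&=\frac{c_i-p_i^d}{V_i}-\frac{\sigma_iV_i}{2}-\sum_{k\sim i}I_{ik},\quad i\in\F,\\
\tau_{ik}\dot I_{ik}&=g_{ik}(V_i-V_k)-I_{ik},\quad i\sim k .
\end{align}
\end{subequations}
Here $I_{ik}=-I_{ki}$ is the line current, $C_i>0$ is the bus capacitance, and $\tau_{ik}\ge0$ is the ratio of line inductance to resistance. Let $\tau=\max\tau_{ik}$. We adopt the sizing rule of \cite[Eq.~(32)]{Belk}, which is vacuous for resistive lines.
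\begin{itemize}
\item[\textbf{A2}:] $C_i>\tau p_i^d/\Vl^2$ for all $i\in\F$.
\end{itemize}

\section{Optimal Power Flow Problem}

\subsection{OPF Model}

The problem OPF is to minimize $\sum_if_i(p_i^g)$ over the feasible points.
\begin{itemize}
\item[\textbf{A3}:] Each $f_i$ is strictly increasing, strongly convex and twice continuously differentiable on $[0,\infty)$.
\end{itemize}
With $v_i=V_i^2$, the right side of \eqref{pf} is the convex function $P_i(v)=\sum_{k\sim i}g_{ik}(v_i-\sqrt{v_iv_k})$. Hence
\begin{align}
\text{COPF:}\quad\min_{p^g,v}\ &\sum\nolimits_if_i(p_i^g)\nonumber\\
\text{s.t. }\ &\eqref{lim},\quad p_i^g-p_i^d\ge P_i(v),\ \ i\in\mathcal N\label{relax}
\end{align}
is a convex program with second order cone representable constraints. The next lemma is a form of the exactness results in \cite{Gan,Li}. We include their argument for completeness.

\begin{lemma}\label{exact}
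Suppose A1 and A3 hold. Then OPF and COPF have the same optimal solutions.
\end{lemma}
\begin{proof}
It suffices to show that \eqref{relax} is tight at every optimum of COPF. Suppose it is slack at $i$. Then $p_i^g=0$, so $P_i(v)<0$ and $V_i<\Vu$. A small increase of $v_i$ gives an optimum that is also slack at all neighbors of $i$. Repeating this gives an optimum with $P_k(v)<0$ for all $k$. But $\sum_kP_k(v)=V^TYV\ge0$.
\end{proof}

\subsection{Stable Operating Points}

Each feasible point determines its commands through \eqref{pf} and \eqref{mode}. Under these commands it is an equilibrium of \eqref{dyn}.

\begin{definition}
A feasible point is \emph{stable} if this equilibrium is locally exponentially stable. The problem SOPF is to minimize $\sum_if_i(p_i^g)$ over the stable feasible points. Its value is the infimum.
\end{definition}

SOPF is the problem that a coordinator faces when the modes are given. Define two symmetric matrices indexed by $\F$:
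\begin{equation}\label{H}
A=Y_{\F\F}+\diag(\sigma_i),\quad H(V)=A+\diag\Big(\frac{(YV)_i}{V_i}\Big).
\end{equation}
The diagonal entries of $H(V)$ are
\begin{equation}\label{Hii}
H_{ii}=\sigma_i+\sum\nolimits_{k\sim i}g_{ik}(2-V_k/V_i).
\end{equation}

\begin{lemma}\label{stab}
Suppose A1 and A2 hold. A feasible $V$ is stable if and only if $H(V)\succ0$. If $H(V)$ has a negative eigenvalue, the linearization of \eqref{dyn} has a positive real eigenvalue for all capacitances and inductances.
\end{lemma}
This criterion is of a familiar type \cite{Belk,Jeeninga}. It is proved in Appendix A.

\section{Critical Short-Circuit Ratio}

The following is the DC counterpart of the generalized short-circuit ratio used for multi-infeed AC systems \cite{Zhang}.

\begin{definition}
The \emph{short-circuit ratio} of the system is
\begin{equation}\label{kappa}
\kappa=\Vl^2\min_{x\ne0}\frac{x^TAx}{\sum_{i\in\F}p_i^dx_i^2},
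\end{equation}
with $\kappa=\infty$ if $\F$ is empty. The \emph{critical ratio} is
\begin{equation}
\kappa^*=\frac{2\beta\delta}{\beta^2+\delta^2}.
\end{equation}
\end{definition}

For one load behind a resistance $r$, $\kappa$ is the short-circuit power $\Vl^2/r$ divided by the load. Dividing voltages by $\Vu$ and powers by $\Vu^2$ changes neither $H$ nor $\kappa$. In all remaining proofs we therefore take $\Vu=1$ and $\Vl=\beta$.

\subsection{At and Above the Threshold}

At a feasible point, $(YV)_i/V_i\ge-p_i^d/\Vl^2$. This gives stability for $\kappa>1$. The bound ignores that a generator contributes a positive term to \eqref{H}, which nearly cancels the terms of the loads it supplies. The next lemma captures this cancellation on any graph, without having to match generators to loads.

\begin{lemma}\label{key}
Suppose A1 holds and $\kappa\ge\kappa^*$. If $V\in[\Vl,\Vu]^n$ and $V_i(YV)_i\ge-p_i^d$ for all $i\in\F$, then $H(V)\succ0$.
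\end{lemma}
\begin{proof}
We use the classical ground-state identity. For $\xi,y\in\mathbb R^n$, with $\xi y$ the entrywise product and each line counted once,
\begin{equation}\label{gs}
(\xi y)^TY(\xi y)=\sum_{i\sim k}g_{ik}\xi_i\xi_k(y_i-y_k)^2+\sum_i\xi_i(Y\xi)_iy_i^2 .
\end{equation}
It is verified by expanding the contribution of each line.

Let $J=YV$ and $w_i=1-V_i\in[0,\delta]$. Put
\[
a=\frac1{2\beta-1},\quad b=a-1,\quad \xi_i=1+aw_i,\quad \zeta_i=1+bw_i .
\]
Then $\xi\ge\zeta\ge1$, $Y\xi=-aJ$ and $Y\zeta=-bJ$. Given $x\in\mathbb R^{\F}$, extend it by zero and set $y_i=x_i/\xi_i$ and $z_i=\zeta_iy_i$. Subtracting \eqref{gs} for $\zeta$ from \eqref{gs} for $\xi$ gives
\begin{align}
x^THx={}&z^TAz+\sum\nolimits_{i\in\F}J_i\,\Theta(w_i)z_i^2\nonumber\\
&+\sum\nolimits_{i\sim k}g_{ik}(\xi_i\xi_k-\zeta_i\zeta_k)(y_i-y_k)^2\nonumber\\
&+\sum\nolimits_{i\in\F}\sigma_i(x_i^2-z_i^2),\label{id}
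\end{align}
where $\Theta(w_i)=(\xi_i^2/V_i-a\xi_i+b\zeta_i)/\zeta_i^2$. The last two sums have nonnegative terms.

Since $a\xi_i-b\zeta_i=1+(2a-1)w_i$, we find
\[
\Theta(w)=\frac1{1-w}\cdot\frac{w(2+\nu w)}{(1+bw)^2},\qquad \nu=a^2+2a-1 .
\]
The second factor has derivative $2(1+(\nu-b)w)/(1+bw)^3>0$. So $\Theta$ is nonnegative and strictly increasing on $[0,\delta]$. From $\delta=(a-1)/(2a)$,
\[
2+\nu\delta=\frac{(a+1)(a^2+1)}{2a},\qquad 1+b\delta=\frac{a^2+1}{2a}.
\]
Thus $\beta\,\Theta(\delta)=(a^2-1)/(a^2+1)=\kappa^*$. As $J_i\ge-p_i^d/\beta$,
\begin{equation}\label{node}
J_i\,\Theta(w_i)\ge-\kappa^*p_i^d/\beta^2,\qquad i\in\F .
\end{equation}
Equality requires $V_i=\beta$ and $J_i<0$. By \eqref{kappa} and \eqref{node}, the first line on the right of \eqref{id} is nonnegative. Hence $H\succeq0$.

Suppose $x^THx=0$ and $x_i\ne0$. Then \eqref{node} is an equality at every bus in the support of $x$, so all these buses have voltage $\beta$. Since $J_i<0$, bus $i$ has a neighbor $k$ with $V_k>\beta$, and therefore $y_k=0$. As $\xi_i>\zeta_i$, the term of line $i\sim k$ in \eqref{id} is positive. This is a contradiction.
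\end{proof}

\begin{theorem}\label{above}
Suppose A1--A3 hold and $\kappa\ge\kappa^*$. Let $V^\circ$ be any feasible point. Then,
\begin{enumerate}
\item $V^\circ$ is stable. Consequently, SOPF has the same optimal solutions as the convex program COPF.
\item Under the commands of $V^\circ$, no other equilibrium of \eqref{dyn} has all voltages at least $\Vl$.
\item Let the commands be continuous functions of time that converge to those of $V^\circ$. Every solution of \eqref{dyn} on $[0,\infty)$ with $\liminf_{t\to\infty}V_i(t)\ge\Vl$ for all $i$ satisfies $V(t)\to V^\circ$.
\end{enumerate}
\end{theorem}
The proof is in Appendix A.

\begin{remark}
Part 3) applies to the commands of any convergent OPF algorithm, such as that of \cite{Wang}. It requires no separation of time scales, and it excludes other equilibria and sustained oscillations in the band. It does not exclude voltage collapse after a large disturbance.
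\end{remark}

\subsection{Below the Threshold}

\begin{theorem}\label{fail}
Let $1/2<\beta<1$ and $\kappa_0<\kappa^*$. There is a three-microgrid system satisfying A1--A3, with $\kappa>\kappa_0$ and $\overline p_i^g>p_i^d$ for all $i$, whose OPF optimum is unique and is unstable for all capacitances and inductances.
\end{theorem}
The proof is in Appendix B. In this system any correct OPF algorithm returns commands that the network cannot hold. One might hope to repair this by adding convex constraints to COPF. The next theorem rules out every efficient general repair, unless $\mathrm P=\mathrm{NP}$.

Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of polynomial equations and inequalities over the reals. It contains NP \cite{Matousek}.

\begin{theorem}\label{hard}
Fix a rational $\beta\in(1/2,1)$ and any $\kappa_0<\kappa^*$. Consider systems with rational data and resistive lines that satisfy A1 and $\kappa>\kappa_0$, in which two microgrids are power controlled and all others are voltage controlled.
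\begin{enumerate}
\item Deciding whether a stable feasible point exists is $\exists\mathbb R$-complete, even when OPF is known to be feasible. Here some capacities $\overline p_i^g$ may be zero.
\item For every fixed $\ell>0$, it is NP-hard to approximate the value of SOPF within the factor $n^\ell$. This holds with quadratic costs satisfying A3 and with $\overline p_i^g>p_i^d$ for all $i$, in which case a flat voltage profile is feasible and stable.
\end{enumerate}
Both statements hold with all numerators and denominators bounded by a polynomial in $n$.
\end{theorem}
The proof is in Appendix C. The stability of the two power controlled microgrids imposes one upper bound on a weighted sum of neighboring voltages. This single bound forces many load buses close to the lower voltage limit. Their power balance equations then perform addition and multiplication.

Two situations need no assumption on $\kappa$. The first shows that the number two in Theorem \ref{hard} is minimal. The second shows where the instability originates.

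\begin{theorem}\label{safe}
Suppose A1--A3 hold.
\begin{enumerate}
\item If no two microgrids of $\F$ are adjacent, every feasible point is stable.
\item Suppose that not all microgrids are power controlled, and that some $V$ in the band has $p_i^g<\overline p_i^g$ for all $i$. An OPF optimum is stable if every microgrid at $\Vu$ in that optimum is voltage controlled.
\end{enumerate}
\end{theorem}
The proof is in Appendix B.

\section{Implementation}

The condition $\kappa\ge\kappa^*$ is the matrix inequality
\begin{equation}\label{lmi}
Y_{\F\F}+\diag(\sigma_i)\succeq\kappa^*\diag(p_i^d)/\Vl^2 .
\end{equation}
It is linear in the conductances, the inverse droop coefficients and the loads. It can be checked once, at peak load. Together with A2, it then covers all smaller positive loads, all costs and all generation capacities.

Adding a line adds a positive semidefinite matrix to the left side of \eqref{lmi}. So if several clusters each satisfy \eqref{lmi}, every interconnection of them does too. This gives a plug-n-play guarantee, as long as A2 holds for the new lines.

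There is also a scalar test. If $A\succ0$, let $R_i=(A^{-1})_{ii}$. This is the effective resistance from bus $i$ to ground, when voltage controlled buses are grounded and each droop controlled bus $j$ is grounded through $k_j/2$. Bounding the largest eigenvalue of $A^{-1}\diag(p_i^d)$ by its trace gives
\begin{equation}\label{trace}
\kappa\ge\Vl^2\Big/\sum\nolimits_{i\in\F}R_ip_i^d .
\end{equation}
Hence $\sum_{i\in\F}R_ip_i^d\le\Vl^2/\kappa^*$ implies \eqref{lmi}.

\section{Case Studies}

The numbers in this section come from the formulas above, not from simulation. Table \ref{tab} lists $\kappa^*$ for several bands. The row $1/\kappa^*$ is the factor by which the certified load exceeds that of the test $\kappa>1$.

\begin{table}[h]
\centering
\caption{Critical short-circuit ratio}\label{tab}
\begin{tabular}{c|cccc}
\hline
Band & $\pm2\%$ & $\pm5\%$ & $\pm10\%$ & $\pm20\%$\\
\hline
$\kappa^*$ & 0.081 & 0.208 & 0.424 & 0.800\\
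$1/\kappa^*$ & 12.3 & 4.80 & 2.36 & 1.25\\
\hline
\end{tabular}
\end{table}

Now take the band $380$--$420$\,V of \cite{Wang} and the path $0\sim1\sim2$ of Appendix B. Microgrid 0 is voltage controlled, and the others are power controlled. Microgrid 2 has a $50$\,kW load and an expensive generator. Microgrid 1 has a negligible load, and $r_{12}=0.304\,\Omega$. The optimum is $V=(420,420,380)$\,V for every $r_{01}$, and line $0\sim1$ carries no current.

This optimum is stable exactly when $r_{01}<13.566\,\Omega$. The test $\kappa>1$ certifies it only up to $2.584\,\Omega$. The range certified by Theorem \ref{above} tends to the whole stable range as $p_1^d\to0$. Beyond that range, a small voltage dip increases the loss on line $1\sim2$ by more than the support it draws from microgrid 0, and the dip grows.

\section{Conclusion}

In the model considered here, the diversity restriction has a sharp threshold. For $\kappa\ge\kappa^*$, the control modes can be ignored in the optimization, and a convex program gives the best stable operating point. Arbitrarily close to $\kappa^*$ from below, the OPF optimum can be unstable and optimal stable operation is intractable in the worst case.

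The stability statements of Theorem \ref{above} cover every feasible point, so they remain true when tie-line limits are added, although COPF may then be inexact. Inner-loop dynamics, converter saturation during transients, and the size of the region of attraction are not treated.

\appendices
\numberwithin{equation}{section}

\section{Proofs of Lemma \ref{stab} and Theorem \ref{above}}

\subsection{Proof of Lemma \ref{stab}}
\begin{proof}
Local exponential stability is equivalent to the linearization being Hurwitz. The incremental conductance of bus $i\in\F$ is
\begin{equation}\label{inc}
G_i=(c_i-p_i^d)/V_i^2+\sigma_i/2 .
\end{equation}
At the equilibrium, $G_i=\sigma_i+(YV)_i/V_i\ge-p_i^d/\beta^2$. Write $C$ and $G$ for the corresponding diagonal matrices, so that $C+\tau G\succ0$ by A2. Let $b_e$ be the incidence vector of line $e$, restricted to $\F$. Eliminating the currents shows that $s$ with $\operatorname{Re}s\ge0$ is an eigenvalue of the linearization exactly when
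\[
M(s)=sC+G+\sum\nolimits_e\frac{g_e}{1+s\tau_e}b_eb_e^T
\]
is singular. Note that $M(0)=H$.

For real $s\ge0$, $M(s)$ is symmetric, and it is positive definite for large $s$. If $H\not\succ0$, the least eigenvalue of $M(s)$ therefore vanishes at some $s\ge0$. If $H$ has a negative eigenvalue, this $s$ is positive. This part does not use A2.

Conversely, let $H\succ0$, and suppose $M(s)x=0$ with $x\ne0$ and $\operatorname{Re}s\ge0$. Then $s\ne0$. Multiplying $x^*M(s)x=0$ by $(1+\tau s)/s$ gives
\begin{multline*}
\tau s\,x^*Cx+x^*(C+\tau G)x+\frac{x^*Hx}{s}\\
+\sum\nolimits_e\frac{g_e(\tau-\tau_e)}{1+s\tau_e}|b_e^Tx|^2=0 .
\end{multline*}
Every term has nonnegative real part, and the second is positive. This is a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{above}}
\begin{proof}
1) This follows from Lemmas \ref{exact}, \ref{stab} and \ref{key}.

2) Let $V\ge\beta$ be an equilibrium with the commands of $V^\circ$. We first show $V\le V^\circ$, which is the high-voltage property of \cite{Matveev,Jeeninga}. For $i\in\F$, the convex function $P_i(v)+\sigma_iv_i/2$ has the same value at $v$ and $v^\circ$, and $v=v^\circ$ outside $\F$. The Jacobian of these functions with respect to $v_\F$ at $v^\circ$ is $\frac12\diag(V_i^\circ)H(V^\circ)\diag(V_i^\circ)^{-1}$. By convexity, the vector $x_i=(v_i-v_i^\circ)/V_i^\circ$ satisfies $H(V^\circ)x\le0$. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse. Hence $V\le V^\circ$.

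It follows that $V$ lies in the band. By \eqref{mode}, its generations on $\F$ are at least those of $V^\circ$, so they are nonnegative. Lemma \ref{key} gives $H(V)\succ0$. Exchanging the two points now yields $V^\circ\le V$.

3) Regard $(c_i-p_i^d)/V_i$ and the commanded voltages as bounded inputs to \eqref{dyn}. The remaining linear system is Hurwitz, by the previous proof with $G_i=\sigma_i/2$, because $Y_{\F\F}+\diag(\sigma_i/2)\succeq A/2\succ0$. So the solution is bounded. Its $\omega$-limit set $\Omega$ is nonempty and compact, and lies in $\{V\ge\beta\}$. It is a union of complete orbits of the system with the limiting commands \cite{Markus}.

For that system, take the Brayton--Moser function in the form used in \cite{Belk}:
\begin{align*}
W&=\Phi+\frac\tau2\sum_{i\in\F}C_i\dot V_i^2+\frac12\sum_er_e\tau_e(\tau-\tau_e)\dot I_e^2,\\
\Phi&=\frac12V^TYV+\sum_{i\in\F}\Big(\frac{\sigma_iV_i^2}4-(c_i-p_i^d)\ln V_i\Big).
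\end{align*}
Let $U_e$ be the voltage across line $e$, and let $G_i$ be given by \eqref{inc} along the orbit. By \eqref{dyn}, the three terms of $W$ have the derivatives
\begin{gather*}
-\sum C_i\dot V_i^2+\sum\tau_e\dot I_e\dot U_e,\qquad
-\tau\sum G_i\dot V_i^2-\tau\sum\dot I_e\dot U_e,\\
\sum(\tau-\tau_e)\dot I_e(\dot U_e-r_e\dot I_e).
\end{gather*}
Therefore
\[
\dot W=-\sum\nolimits_{i\in\F}(C_i+\tau G_i)\dot V_i^2-\sum\nolimits_e(\tau-\tau_e)r_e\dot I_e^2 .
\]
The limiting commands satisfy $c_i\ge0$, so $C_i+\tau G_i>0$ on $\Omega$. Thus $W$ is nonincreasing on $\Omega$.

If $W$ is constant on a complete orbit in $\Omega$, then $V$ is constant on it. The currents are then constant too, being bounded for all $t\in\mathbb R$. By 2), the orbit is the equilibrium $V^\circ$. Now take any complete orbit in $\Omega$. The function $W$ is constant on each of its two limit sets, so both equal that equilibrium. Hence $W$ is constant on the orbit itself. So $\Omega$ consists of the equilibrium alone.
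\end{proof}

\section{Proofs of Theorem \ref{fail} and Theorem \ref{safe}}

For $\lambda\ge0$, the Lagrangian of COPF is
\[
L=\sum\nolimits_if_i(p_i^g)+\sum\nolimits_i\lambda_i\big(p_i^d+P_i(v)-p_i^g\big).
\]
It is convex in $(p^g,v)$ on the box \eqref{lim}. With $\pi_i=\lambda_iV_i$,
\begin{align}
\frac{\partial L}{\partial V_i}&=\sum\nolimits_{k\sim i}g_{ik}\big(2\lambda_iV_i-(\lambda_i+\lambda_k)V_k\big)\nonumber\\
&=(Y\pi)_i+\pi_i(YV)_i/V_i .\label{dL}
\end{align}

\subsection{A Power Controlled Pair}

The following configuration is used here and in Appendix C. Let $\F=\{1,2\}$, both power controlled. Bus 2 is joined only to bus 1, by a conductance $g$, and $p_2^d=g\beta\delta$. The other lines at bus 1 have total conductance $\gamma>0$. Put
\[
\theta=2\delta^2/(2\beta-1).
\]

First, \eqref{pf} at bus 2 reads
\begin{equation}\label{pin}
p_2^g/g=(V_2-\beta)(V_2+\beta-1)+V_2(1-V_1).
\end{equation}
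In the band both terms are nonnegative, and $V_2+\beta-1\ge2\beta-1>0$. So $p_2^g=0$ holds exactly when $V_1=1$ and $V_2=\beta$.

Second, $H_{22}=g(2-V_1/V_2)>0$. By \eqref{Hii}, the Schur complement of this entry is
\begin{equation}\label{schur}
S=\sum\nolimits_{k\sim1,\,k\ne2}g_{1k}(2-V_k/V_1)-g\,\Psi(V_1/V_2),
\end{equation}
where $\Psi(r)=1/(2-r)+1/r-2$. A feasible point is stable exactly when $S>0$. The function $\Psi$ is Lipschitz on $[\beta,1/\beta]$, and $\Psi(1/\beta)=\theta$.

Third, $R_1=1/\gamma$ and $R_2=1/\gamma+1/g$. So \eqref{trace} gives
\begin{equation}\label{pairk}
\kappa\ge\frac{\beta^2}{p_1^d/\gamma+\beta\delta(1+g/\gamma)} .
\end{equation}
The right side tends to $\kappa^*$ as $p_1^d/\gamma\to0$ and $\gamma/g\to\theta$, because $2\delta^2+2\beta-1=\beta^2+\delta^2$.

\subsection{Proof of Theorem \ref{fail}}
\begin{proof}
Take the pair with $g=1$. Join bus 1 to a voltage controlled bus 0 by a conductance $\gamma<\theta$. By \eqref{pairk}, $\kappa>\kappa_0$ if $\gamma$ is close to $\theta$ and $p_1^d>0$ is small. Set $p_0^d=p_1^d+\delta$, and give every bus the capacity $2p_0^d$. Put
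\[
\lambda_0=\lambda_1=1+2p_0^d,\qquad\lambda_2=\lambda_1/(2\beta-1).
\]
The costs are $f_0(p)=f_1(p)=p+p^2$ and $f_2(p)=\lambda_2(p+p^2)$.

The point $V=(1,1,\beta)$ is feasible, with $p^g=(p_0^d,p_0^d,0)$. There $f_i'(p_i^g)=\lambda_i$ for all $i$. By \eqref{dL}, $\partial L/\partial V=(0,-\lambda_1\theta,0)$, and $V_1$ is at its upper limit. So the point minimizes $L$ over the box and is optimal.

Every other optimum also minimizes $L$, and hence has the same $p^g$ by strong convexity. Then \eqref{pin} gives $V_1=1$ and $V_2=\beta$, and \eqref{pf} at bus 0 gives $V_0=1$. So the optimum is unique. At it, $S=\gamma-\theta<0$, and Lemma \ref{stab} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{safe}}
\begin{proof}
1) The matrix $H$ is diagonal. Its entries \eqref{Hii} are positive, since $V_k/V_i\le1/\beta<2$.

2) By Lemma \ref{exact} and Slater's condition, the optimum minimizes $L$ over the box for some $\lambda\ge0$. So \eqref{dL} is nonnegative whenever $V_i<1$.

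If $\lambda_i=0$, then $p_i^g=0$, so $(YV)_i<0$ and $V_i<1$. Then \eqref{dL} forces $\lambda_k=0$ at all neighbors of $i$. By connectivity, $(YV)_k<0$ for all $k$, which is impossible. Hence $\pi>0$.

By hypothesis, $V_i<1$ on $\F$. Thus \eqref{dL} gives
\[
(H\pi_\F)_i\ge\sigma_i\pi_i+\sum\nolimits_{k\sim i,\,k\notin\F}g_{ik}\pi_k,\qquad i\in\F .
\]
The right side is nonnegative, and it is positive somewhere in each connected component of $\F$. As in \eqref{gs}, for $x_i=\pi_iy_i$,
\[
x^THx=\sum_{i\sim k\text{ in }\F}g_{ik}\pi_i\pi_k(y_i-y_k)^2+\sum_{i\in\F}\pi_i(H\pi_\F)_iy_i^2 .
\]
This is positive unless $y=0$.
\end{proof}

\section{Proof of Theorem \ref{hard}}

Call a nonzero polynomial \emph{small} if it has degree at most two, no constant term, at most six monomials, and integer coefficients of absolute value at most four.

\begin{lemma}\label{sim}
Fix $\beta$ and $\kappa_0$ as in Theorem \ref{hard}. There are rational constants $\rho\in(0,1)$ and $K>0$ with the following property. Given small polynomials $q_1,\dots,q_m$ and $t_0\in\{0,\rho^2/2\}$, one can construct in polynomial time a system of the class in Theorem \ref{hard}, with polynomially bounded data and a designated set of \emph{load buses}. The capacities of the load buses may be chosen freely, and all other buses have $\overline p_i^g>p_i^d$. Moreover,
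\begin{enumerate}
\item Some feasible point has zero generation at all load buses.
\item If $\min_jq_j(x)>t_0$ for some $x$ with $\|x\|_\infty\le\rho$, then some stable feasible point has zero generation at all load buses.
\item If a stable feasible point has generation at most $\eta\ge0$ at every load bus, then $\min_jq_j(x)>t_0-K\eta$ for some $x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Buses 1 and 2 form the pair of Appendix B, with $g$ chosen in Step 3. Bus 2 is a load bus. Bus 1 has $p_1^d=1$ and $\overline p_1^g=1+Y_{11}$. Every other bus is voltage controlled, and is either a load bus or a \emph{free bus}. A free bus has $p_i^d=Y_{ii}$ and $\overline p_i^g=2Y_{ii}$, so its generation limits hold throughout the band.

Some buses carry a \emph{signal} $u_i=V_i/\mu_i-1$. The base voltage $\mu_i$ is $\mu=\beta+\delta/2$ for a free bus and $\mu'=\beta+\delta/8$ for a load bus. In the band, every signal exceeds $-1/2$, and signals of free buses satisfy $|u_i|<1/3$. Conversely, $|u_i|\le\delta/8$ implies that $V_i$ is in the band.

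\emph{Step 1: Ties.}
A \emph{tie} for a sum $\sum_ia_iu_i$ with $a_i>0$ is a new load bus $h$, joined to each bus $i$ of the sum by the conductance $a_i/\mu_i$. A \emph{monitored} tie is also joined to bus 1 by the conductance 1. Let $\omega=1$ for a monitored tie and $\omega=0$ otherwise, and set
\[
p_h^d=\beta\Big(\sum\nolimits_i\frac{a_i}{\mu_i}(\mu_i-\beta)+\omega\delta\Big)\in(0,\beta\delta Y_{hh}] .
\]
Then \eqref{pf} at $h$ is equivalent to
\begin{equation}\label{tie}
\sum_ia_iu_i=(V_h-\beta)\Big(Y_{hh}-\frac{p_h^d}{\beta V_h}\Big)+\omega(1-V_1)-\frac{p_h^g}{V_h}.
\end{equation}
The factor multiplying $V_h-\beta$ lies in $(0,Y_{hh})$.

Call a point \emph{ideal} if $V_1=1$, all monitored ties have voltage $\beta$, and all load buses have zero generation. At an ideal point, the balance of a monitored tie says exactly that $\sum_ia_iu_i=0$.

\emph{Step 2: Gates.}
The inputs and outputs of gates are signals of free buses, so they can be used any number of times.

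To negate $u$, add a free bus with signal $\bar u$ and a monitored tie for $u+\bar u$. To form $\sum_i\alpha_iu_i$, add a free bus with signal $u'$ and a monitored tie for
\[
u'+\sum\nolimits_{\alpha_i>0}\alpha_i\bar u_i+\sum\nolimits_{\alpha_i<0}|\alpha_i|u_i .
\]

Next we form $\varphi(u)=u/(1+u)$. Add a load bus $k$ with $p_k^d=\delta/4$, and a monitored tie $h$ for $u_k+\bar u$. Add a free bus $z$, joined to $k$ by the conductance $1/\mu'$. Bus $k$ has no neighbors other than $h$ and $z$. Since $\mu+\beta-2\mu'=\delta/4$, its balance is
\begin{equation}\label{inv}
\frac\delta4\varphi(u_k)=2\mu'u_k-\mu u_z-(V_h-\beta)-\frac{p_k^g}{1+u_k}.
\end{equation}
The output of the gate is the linear combination $(4/\delta)(2\mu'u-\mu u_z)$. At an ideal point, $u_k=u$ and the output is $\varphi(u)$.

We obtain products from inversion, an idea taken from \cite{Abrahamsen}. For $|u|<1$,
\[
u^2=\varphi\Big(-\frac{\varphi(u)+\varphi(-u)}2\Big),
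\]
and $uu'=(\frac{u+u'}2)^2-(\frac{u-u'}2)^2$.

Introduce a free bus with signal $x_i$ for each variable that occurs. For each $j$, a bounded number of gates produces a signal $Q_j$ whose ideal value is $q_j(x)$. The coefficients of these gates come from a finite set that depends only on $\beta$. Finally, add a free bus $T$, and write its signal as $-t$. For each $j$, add an unmonitored tie for $Q_j+(-t)$.

\emph{Step 3: The pair.}
Let $N$ be the number of monitored ties. Let $M\ge1$ be an integer constant and $\varepsilon\in(0,1]$ a rational constant. Join bus 1 to $T$ by the conductance $\varepsilon$, and to a new free bus 3 by the conductance $\Gamma=M(N+1)$. Define $g$ by
\begin{equation}\label{gdef}
\theta g=\Gamma+N(2-\beta)+\varepsilon\big(2-\mu(1-t_0)\big).
\end{equation}
Attach a load bus 4 with $p_4^d=g\beta\delta$ to bus 3, by the conductance $g$. Then \eqref{pin} also holds with buses $3,4$ in place of $1,2$. The network is connected.

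We have $\gamma\ge\Gamma\ge M$ and $\Gamma\le\theta g\le(1+2/M)\Gamma$. By \eqref{pairk}, a large enough $M$, depending only on $\beta$ and $\kappa_0$, gives $\kappa>\kappa_0$. All data are combinations of finitely many fixed rationals with polynomially bounded integer coefficients.

\emph{Step 4: Assertions 1) and 2).}
Let $\|x\|_\infty\le\rho$ and $t=\min_jq_j(x)\ge0$. Give all signals their ideal values, with $u_z$ determined by \eqref{inv}. Each signal is one of finitely many continuous functions of boundedly many variables, and these functions vanish at zero. So for a small $\rho$, depending only on $\beta$, all signals and $t$ are at most $\delta/8$ in absolute value.

Set $V_1=V_3=1$. Put buses 2 and 4 and all monitored ties at voltage $\beta$. By \eqref{pin}, \eqref{tie} and \eqref{inv}, every load bus other than the unmonitored ties has zero generation.

Consider an unmonitored tie $h$. At $V_h=\beta$ it would need generation at most zero, by \eqref{tie} and $Q_j\ge t$. At $V_h=1$ it would need at least $p_h^d>0$. So some $V_h$ in the band gives zero generation. This choice affects only free buses. The limits of bus 1 hold because $V_1=1$. Hence the point is feasible, and $x=0$ proves 1).

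By \eqref{schur} and \eqref{gdef}, $S=\varepsilon\mu(t-t_0)$ at this point. This proves 2).

\emph{Step 5: Assertion 3).}
Take a stable feasible point as in 3), and read $x$ and $t$ from its signals. Let
\[
s=\sum\nolimits_{h\text{ monitored}}(V_h-\beta).
\]
Each term of this sum is nonnegative. In what follows, the constants in $O(\cdot)$ depend only on $\beta$. In particular, they do not depend on $\varepsilon$.

By \eqref{pin}, the quantities $1-V_1$, $V_2-\beta$ and $1-V_3$ are $O(\eta/g)$. Since $1\le\Gamma\le\theta g$,
\begin{gather*}
1-V_1=O(\eta),\qquad\Gamma(1-V_3)=O(\eta),\\
g\,\Psi(V_1/V_2)=\theta g+O(\eta).
\end{gather*}

By \eqref{tie} and \eqref{inv}, each ideal gate relation holds with error $O(s+\eta)$. Both the actual and the ideal arguments of $\varphi$ lie in $[-1/2,\infty)$, where $\varphi$ is $4$-Lipschitz. Each $Q_j$ depends on boundedly many gates, so $Q_j=q_j(x)+O(s+\eta)$. The unmonitored ties give $Q_j-t\ge-2\eta$. Thus, for an integer $K_1\ge1$ depending only on $\beta$,
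\begin{equation}\label{err}
q_j(x)\ge t-K_1(s+\eta)\qquad\text{for all }j .
\end{equation}

Because $V_1\le1$, the sum in \eqref{schur} is at most
\[
\sum_{k\sim1,\,k\ne2}g_{1k}(2-V_k)=\theta g+\Gamma(1-V_3)-s+\varepsilon\mu(t-t_0).
\]
So $S>0$ implies $\varepsilon\mu(t-t_0)>s-K_2\eta$, for an integer $K_2\ge1$ depending only on $\beta$. Now fix $\varepsilon=1/K_1$. As $1/2<\mu<1$,
\[
t>t_0+K_1s-2K_1K_2\eta .
\]
Substituting this into \eqref{err} cancels $s$. This proves 3) with $K=K_1(1+2K_2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hard}]
1) The problem is in $\exists\mathbb R$. Indeed, feasibility is a polynomial system, and $H\succ0$ holds exactly when $H=BB^T$ for a triangular $B$ with positive diagonal.

For hardness we use the following consequence of Mn\"ev's theorem \cite{Mnev,Matousek}. Given a sign $\chi_{ijk}\in\{-1,1\}$ for every triple $i<j<k$, it is $\exists\mathbb R$-complete to decide whether there are points $z_i\in\mathbb R^2$ with
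\[
\chi_{ijk}\det(z_j-z_i,\,z_k-z_i)>0\qquad\text{for all }i<j<k .
\]
The left sides are small polynomials in the coordinates. They are homogeneous, so any solution can be scaled to have maximum norm at most $\rho$.

Apply Lemma \ref{sim} with $t_0=0$, and give the load buses capacity zero. OPF is feasible by assertion 1). By assertions 2) and 3) with $\eta=0$, a stable feasible point exists exactly when the points $z_i$ exist.

2) Take a 3-SAT formula with three distinct variables in each clause. Use a real variable $x_i$ for each Boolean variable, and one more variable $x_0$. Take the small polynomials
\[
x_0,\qquad 4x_i^2-3x_0^2,\qquad 2x_0\pm x_i\pm x_j\pm x_k .
\]
There is one of the second kind for each Boolean variable. There is one of the third kind for each clause, with minus signs for negated literals.

If the formula is satisfiable, then $x_0=\rho$ and $x_i=\pm\rho$ make all of them at least $\rho^2$. Conversely, suppose all are positive. Then $|x_i|>\sqrt3\,x_0/2>0$. Since $3\sqrt3/2>2$, the signs of the $x_i$ satisfy every clause.

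Apply Lemma \ref{sim} with $t_0=\rho^2/2$, and put $\eta=t_0/K$. Give each load bus the capacity $2p_i^d$ and the cost $p+p^2$. Give every other bus the cost $\alpha(p+p^2)$. Choose $1/\alpha$ to be a polynomially bounded integer such that these other buses together cost at most $\eta/(2n^\ell)$ at full capacity. A flat voltage profile is feasible, and it is stable because $H=A\succ0$ there.

If the formula is satisfiable, the value of SOPF is at most $\eta/(2n^\ell)$ by assertion 2). If it is not, assertion 3) shows that every stable feasible point generates more than $\eta$ at some load bus, so the value is at least $\eta$. An approximation within the factor $n^\ell$ would distinguish the two cases.
\end{proof}

\end{document}
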